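# Weight Decay as Variable Selection in ReLU CNNs: The Number of Samples Needed for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a two-layer ReLU convolutional neural network (CNN) with weight decay is equivalent to a group-sparse convex program. We ask how many samples this program needs to select the right filters. Suppose that Gaussian images with $K$ disjoint patches are labeled by a CNN with $m$ well-conditioned filters of size $h$ and average pooling. We prove that $O\big(mh(\sqrt{\min\{mK,h\}}+\log K)\big)$ images make this network the unique interpolant of least weight decay among networks of all widths, unless $K$ is doubly exponential in $h$. When both signs are well represented among the output weights, we prove a lower bound that matches up to a factor $\log h$. It matches up to a constant if $mK\le h/\log^2h$ or $\log K\ge\sqrt h$. In particular, fully connected networks with $m\le d/\log^2d$ neurons in dimension $d$ have recovery threshold $\Theta(m^{3/2}d)$, although they have only $md$ parameters. When all output weights have the same sign, the parameter count suffices up to logarithms.

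## 1 Introduction

Ergen and Pilanci (2021) showed that weight decay in a two-layer ReLU CNN acts as a group $\ell_1$ penalty over activation patterns. They read the network as a variable selection model and pointed to its connection with compressed sensing. This leaves open the first question one asks of such a model: if the labels come from a small network, does a wide network trained to optimality return it, and from how many samples?

A network with $m$ filters of size $h$ has $mh$ degrees of freedom, whatever the number $K$ of patches. Compressed sensing therefore suggests $mh$ samples up to logarithms. We show that this prediction can be wrong by a polynomial factor, and we determine the factor.

**Our contributions:**

- We prove exact recovery by plain weight decay for planted networks with non-orthogonal filters and arbitrary nonzero output weights. The trained network may have any width.
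- We prove matching or nearly matching lower bounds (Table 1). Both sides appear to be new even for fully connected networks, the case $K=1$.
- We show that pooling over more patches makes exact recovery harder, although it adds no parameters. With mixed signs, the threshold grows like $\sqrt K$, levels off, and then grows like $\log K$.

**Table 1:** Number of images for exact recovery, up to constants, for large $h$ and $K\le\exp(e^h)$.

| Output signs | Range | Necessary | Sufficient |
|---|---|---|---|
| balanced | $mK\le h/\log^2h$ | $m^{3/2}h\sqrt K$ | $m^{3/2}h\sqrt K$ |
| balanced | intermediate | $mh^{3/2}/\log h$ | $mh^{3/2}$ |
| any | $\log K\ge\sqrt h$ | $mh\log K$ | $mh\log K$ |
| all equal | all $K$ | $mh\log K$ if $K\ge h^C$ | $mh(\log^2(2m)+\log K)$ |

**Prior work:** The closest result is that of Wang, Hua, Candès and Pilanci (2022). They found thresholds of order $d$ for a planted linear model or single neuron, using skip connections or normalization layers, and gave a sufficient isometry condition for several neurons. Akiyama and Suzuki (2021) studied regularized recovery of orthogonal neurons from polynomially many samples. Neither work determines the dependence on $m$ or $K$. Zhong, Song and Dhillon (2017) recover CNNs with disjoint Gaussian patches by a dedicated algorithm that knows the width.

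Our test functions descend from the dual certificates of super-resolution (Candès and Fernandez-Granda, 2014). The general theory for random measurements (Poon, Keriven and Peyré, 2023) needs smooth features, whereas our thresholds come from the kink of the ReLU. Decompositions like (5) and Hermite test functions were used for the population loss by Zhou, Ge and Jin (2021) and Zhou and Ge (2024). Our treatment of the empirical loss is in the spirit of Mendelson (2015).

**Notation and preliminaries:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $P_n$ for the average over the training images. For a function $g$ of one patch and an image $X=(x_1,\dots,x_K)$, put
$$[g](X)=K^{-1/2}\sum_{k=1}^K g(x_k).$$
The positive constants $C,c,h_0$ depend only on the number $\kappa$ defined below.

### 1.1 Planted CNNs

The $N=nK$ patches $x_{ik}$ of the images $X_1,\dots,X_n$ are independent $\mathcal N(0,I_h)$ vectors. A network is a finite list of neurons $(u,w)$, with output
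$$f(X)=\sum_{(u,w)}w\sum_{k=1}^K(u\cdot x_k)_+ .$$
After optimal rescaling, the weight decay $\frac12\sum(|u|^2+w^2)$ becomes $\sum|w||u|$. We therefore take $|u|=1$ and $w\ne0$, and call $\sum|w|$ the *cost*.

The planted network $f^*$ has neurons $(u_j,w_j^*)$, $j\le m$, with signs $s_j=\operatorname{sign}w_j^*$. We assume that all $m$ singular values of $[u_1\cdots u_m]$ lie in $[1/\kappa,\kappa]$, so that $m\le h$. We call $f^*$ *balanced* if each sign occurs at least $m/4$ times. We study
$$\min_f\ \sum|w|\quad\text{s.t.}\quad f(X_i)=f^*(X_i),\quad i\le n. \tag{1}$$
This is the limit of the weight decay problem as the regularization parameter tends to zero.

We say that $f^*$ is *recovered* if every solution of (1) equals $f^*$ after merging neurons with the same filter and sign.

### 1.2 Perturbing a filter

Write $t_j=u_j\cdot x$. For $\delta\perp u_j$ with $r=|\delta|$, define
$$D_{j,\delta}(x)=|t_j+\delta\cdot x|-\operatorname{sign}(t_j)(t_j+\delta\cdot x)=2\big(-\operatorname{sign}(t_j)\,\delta\cdot x-|t_j|\big)_+ .$$
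This even function vanishes unless $u_j$ and $u_j+\delta$ activate differently on $x$. The variable $z=\delta\cdot x/r$ is standard normal and independent of $t_j$. Put $\chi_r(t)=\min\{1,r^2/t^2\}$, so that $\int\chi_r=4r$. Then
$$0\le D_{j,\delta}\le2r|z|\,\mathbb 1\{|t_j|\le r|z|\}\le2r(1+|z|)^3\chi_r(t_j), \tag{2}$$
$$\mathbb ED_{j,\delta}=\sqrt{2/\pi}\,\big(\sqrt{1+r^2}-1\big),\qquad\|D_{j,\delta}\|_2\le Cr^{3/2}. \tag{3}$$

## 2 Exact recovery by weight decay

**Theorem 2.1.** *Let $K\le\exp(e^h)$. The planted network is recovered with probability at least $0.9$ if*
$$n\ge C\,mh\Big(\sqrt{\min\{mK,h\}}+\log K\Big). \tag{4}$$
*If all $s_j$ are equal, then $n\ge C\,mh\,(\log^2(2m)+\log K)$ suffices.*

**Remark 2.1.** Recovery persists when images are added, so $O(\log(1/\varepsilon))$ independent batches give probability $1-\varepsilon$. Appending independent Gaussian coordinates to the patches only adds competitors. Hence the theorem also holds with $h$ replaced by any larger integer, which covers every $K$.

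Small filters often come with $m>h$. The same proof covers this case, with constants that depend on the planted network.

**Corollary 2.2.** *Fix $h$ and any planted network whose filters are pairwise non-parallel. As $K\to\infty$, $O(\log K\log\log K)$ images ensure, with probability at least $0.9$, that every solution of (1) computes $f^*$ on all inputs and uses only the filters $\pm u_j$.*

For fixed $h$, the convex program of Ergen and Pilanci has polynomial size. Corollary 2.2 shows that its interpolating form selects exactly the planted filters, up to sign.

## 3 Lower bounds

**Theorem 3.1.** *Let $h\ge h_0$. In each of the following cases, with probability at least $0.9$, some network fits the data exactly at a strictly smaller cost than $f^*$:*

1. *$f^*$ is balanced and $n\le c\,mh\min\{\sqrt{mK},\ \sqrt h/\log h\}$;*
2. *the signs are arbitrary, $K\ge h^C$ and $n\le c\,mh\log K$.*

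Theorems 2.1 and 3.1 give Table 1. Taking $K=1$ and $h=d$ gives the following.

**Corollary 3.2.** *For balanced fully connected networks with $d\ge h_0$ and $m\le d/\log^2d$, exact recovery by weight decay takes $\Theta(m^{3/2}d)$ samples.*

**Interpreting the threshold:** The following heuristic explains the exponent. A filter can be split into nearly parallel copies that disagree on only one patch. If that patch has margin $t=|u_j\cdot x|$, the split changes one prediction at a cost of about $t/h$ per unit. Each image has $mK$ margins, and the smallest is about $1/(mK)$. With filters of both signs, each prediction can therefore be moved either way at a cost of $1/(mKh)$ per unit.

Now shrink the planted weights by about $\varepsilon$ each, keeping the mean output fixed. This saves $\varepsilon m$ and leaves $n$ residuals of size $\varepsilon\sqrt{mK}$. Repairing them costs $\varepsilon n/(h\sqrt{mK})$, which is less than the saving when $n\ll m^{3/2}h\sqrt K$.

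Only about $h^{3/2}$ patches per filter can be isolated in this way, which explains why the threshold levels off. The same exponent counts the facets of the Poisson zero cell (Kabluchko, 2023).

## 4 Proof of the main result (Theorem 2.1)

Let $C_1$ be the constant in the theorem, and set
$$\rho=\frac1{4\kappa},\qquad r_1=\frac{c_1}{mK},\qquad r_0=\frac{C_0h}{N},\qquad A^2=m\big(\log^2(2m)+\log K\big).$$
We choose $c_1$ small and then $C_0$, $C_1$ and $h_0$ large, in this order. Constants $C'$ may depend on $c_1$ and $C_0$, while $C$ and $c$ do not. Under either hypothesis of the theorem, $n\ge cC_1hA^2$ and $r_0\le r_1\le\rho$.

By Remark 2.1, we may assume that $h\ge h_0$ and that $n$ is the least integer allowed. Then $\log N\le2e^h$.

**Decomposing a competitor.** Let $f$ be feasible for (1), with cost at most that of $f^*$. Let *cap* $j$ consist of the unit vectors proportional to $u_j+\delta$ with $\delta\perp u_j$ and $|\delta|\le\rho$. The caps are disjoint, since $|u_j\pm u_l|\ge\sqrt2/\kappa$ for $j\ne l$.

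A neuron $(u,w)$ is *near $j$* if $u$ lies in cap $j$ and $\operatorname{sign}w=s_j$. For such a neuron, put $r=|\delta|$ and $\alpha=|w|/\sqrt{1+r^2}$. All other neurons are *far*. Define
$$\theta_j=\sum_{\text{near }j}\alpha(u_j+\delta)-|w_j^*|u_j,\qquad \ell=\sum wu-\sum_jw_j^*u_j .$$
Since $2(a)_+=|a|+a$, we have $2(f-f^*)=\sqrt K\,[g]$, where
$$g(x)=\ell\cdot x+\sum_js_j\operatorname{sign}(t_j)\,\theta_j\cdot x+\sum_{\rm near}s_j\alpha D_{j,\delta}(x)+\sum_{\rm far}w|u\cdot x|. \tag{5}$$
Thus $[g]$ vanishes on the training images. Comparing costs and using $\sqrt{1+r^2}\ge1+r^2/3$ gives
$$\sum_ju_j\cdot\theta_j+\frac13\sum_{\rm near}\alpha r^2+\sum_{\rm far}|w|\le0. \tag{6}$$
We will show that $\ell=0$ and that
$$Q=\sum_j|\theta_j|+\sum_{\rm near}\alpha r^2+\sum_{\rm far}|w|$$
vanishes. We also need three sums over near neurons:
$$V_1=\sum_{r_0\le r<r_1}\alpha r^{3/2},\qquad V_2=\sum_{r\ge r_1}\alpha r^{3/2},\qquad W=\sum_{r\ge r_0}\alpha r\min\{r,r_1\}.$$

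**Separating small margins.** Split $D_{j,\delta}=D^{\rm in}_{j,\delta}+D^{\rm out}_{j,\delta}$, where $D^{\rm in}_{j,\delta}=D_{j,\delta}\mathbb 1\{|t_j|<r_1\}$. An image is *clean* if no pair $(j,k)$ has $|u_j\cdot x_k|<r_1$. It is *single* if exactly one pair does.

Let $g^\circ$ be (5) with the $D$ terms having $r<r_0$ deleted. Let $\tilde g$ be $g^\circ$ with each $D$ replaced by $D^{\rm out}$. Put
$$M=\mathbb E|[\tilde g]|+\sqrt K\,W .$$
Then
$$\mathbb E|[g^\circ]|\le CM,\qquad|\ell|\le CM,\qquad V_1\le M\sqrt{n/(C_0h)}. \tag{7}$$
The first bound follows from $\mathbb ED^{\rm in}\le Cr\min\{r,r_1\}$. The second holds because $\ell\cdot x$ is the odd part of $\tilde g$. The third follows from $V_1\le W/\sqrt{r_0}$.

The next three lemmas do not involve the training data. They and Lemma 4.4 are proved in the Appendix.

**Lemma 4.1.** $Q\le C\sqrt m\,M$.

**Lemma 4.2.** $V_2\le V_1+C'AM$.

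**Lemma 4.3.** $\mathbb E\big(|[\tilde g]|\,\mathbb 1_{\rm not\ clean}\big)\le Cc_1M$.

**Lemma 4.4.** *With probability at least $0.9$, the following hold for all competitors and all $j,\delta$.*

*(a) For $\omega=1$ and for $\omega=\mathbb 1_{\rm clean}$,*
$$\big|(P_n-\mathbb E)(\omega|[\tilde g]|)\big|\le R:=C\sqrt{h/n}\,(M+Q+V_1+V_2).$$

*(b) If $r_0\le r\le\rho$, then $P_n\big(\mathbb 1_{\rm single}[D^{\rm in}_{j,\delta}]\big)\ge c\sqrt K\,r\min\{r,r_1\}$.*

*(c) If $r<r_0$, then $P_n[D^{\rm out}_{j,\delta}]\le C'(mh\sqrt K/n)\,r^2$. The left side is zero if $n\ge C_1mh^{3/2}$.*

**Closing the estimates.** Write $g=\tilde g+g^{\rm in}+g^{\rm tiny}$, where
$$g^{\rm in}=\sum_{\rm near}s_j\alpha D^{\rm in}_{j,\delta},\qquad g^{\rm tiny}=\sum_{r<r_0}s_j\alpha D^{\rm out}_{j,\delta},$$
and let $T=P_n|[g^{\rm tiny}]|$. On clean training images, $[\tilde g]=-[g^{\rm tiny}]$. Lemmas 4.3 and 4.4(a) therefore give
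$$\mathbb E|[\tilde g]|\le T+R+Cc_1M .$$
On a single image, all nonzero terms of $[g^{\rm in}]$ have the same sign. By parts (b) and (a) of Lemma 4.4,
$$c\sqrt K\,W\le P_n|[g^{\rm in}]|\le P_n|[\tilde g]|+T\le\mathbb E|[\tilde g]|+R+T .$$
Combining the two displays yields
$$M\le C(T+R+c_1M). \tag{8}$$
By (7) and Lemmas 4.1 and 4.2,
$$R\le\big(C/\sqrt{C_0}+C'/\sqrt{C_1}\big)M .$$
Next we show that $T\le C'M/C_1$. There are three cases.

- If (4) holds and $mK>h$, then $T=0$ by Lemma 4.4(c).
- If (4) holds and $mK\le h$, then $T\le C'(mh\sqrt K/n)\,Q$, and Lemma 4.1 gives the claim.
- Suppose that all signs are equal, say positive. Then $\mathbb Eg=\sqrt{2/\pi}\,(\sum w-\sum_jw_j^*)\le0$. By (3) and (7), $\sum_{r<r_0}\alpha r^2\le C|\mathbb Eg^\circ|\le CM/\sqrt K$. Lemma 4.4(c) gives $T\le C'(mh/n)M$.

With our order of constants, (8) now gives $M\le M/2$. Hence $M=0$, and so $Q=0$ and $\ell=0$.

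Thus every neuron of $f$ has filter $\pm u_j$ and sign $s_j$ for some $j$, and the weights belonging to $j$ sum to $w_j^*$. Since $\ell=0$ and the $u_j$ are linearly independent, no filter $-u_j$ occurs. ∎

## 5 Concluding remarks

Weight decay does select the planted filters. For mixed signs, the number of samples it needs is governed by the cost of splitting a filter, and can exceed the number of parameters by a polynomial factor. The lower bounds concern exact identification and do not imply a large test error. A factor $\log h$ remains open in the intermediate range of Table 1, as do logarithmic factors for equal signs. Overlapping patches and max pooling are not covered.

## References

- S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML, 2021.
- E. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
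- S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
- W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- T. Ergen and M. Pilanci. Implicit convex regularizers of CNN architectures: convex optimization of two- and three-layer networks in polynomial time. ICLR, 2021.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
- W. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.*, 1989.
- Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. *Proc. AMS*, 2023.
- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- C. Poon, N. Keriven and G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.*, 2023.
- C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
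- Y. Wang, Y. Hua, E. Candès and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: neural isometry and exact recovery. arXiv:2209.15265, 2022.
- K. Zhong, Z. Song and I. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440, 2017.
- M. Zhou and R. Ge. How does gradient descent learn features? A local analysis for regularized two-layer neural networks. NeurIPS, 2024.
- M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

## A Appendix

### A.1 Probabilistic tools

**Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015). Let $t_1,\dots,t_m$ be jointly Gaussian standard normals with covariance at most $\kappa^2I$. For nonnegative functions $F_j$,
$$\mathbb E\prod_jF_j(t_j)\le\prod_j\|F_j(t_j)\|_{\kappa^2}. \tag{9}$$

**Gaussian min-max theorem** (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let the matrix $Z$ and the vectors $\gamma,\gamma'$ be independent and standard Gaussian. Let $a,b$ range over compact sets, and let $\psi$ be continuous. Then
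$$\mathbb P\Big(\min_a\max_b\,\{a^TZb+\psi(a,b)\}<s\Big)\le2\,\mathbb P\Big(\min_a\max_b\,\{|a|\,\gamma\cdot b+|b|\,\gamma'\cdot a+\psi(a,b)\}\le s\Big). \tag{10}$$

**Two margins.** For $j\ne l$, the variance of $t_l$ given $t_j$ is at least $\kappa^{-2}$. Let $Y$ be a product of boundedly many factors $1+|\xi|$, where the $\xi$ are centered, have variance at most $2$, and are jointly Gaussian with $x$. Then $\mathbb E[Y\mid t_j,t_l]$ times the density of $(t_j,t_l)$ is bounded. So for nonnegative $\chi,\chi'$,
$$\mathbb E\,Y\chi(t_j)\chi'(t_l)\le C\int\chi\int\chi',\qquad\text{and likewise}\qquad\mathbb E\,Y\chi(t_j)\le C\int\chi. \tag{11}$$

**Lemma A.1 (chaining).** *Let $Y_a(\delta)$ be independent continuous processes on a centered ball of radius $r$ and dimension at most $h$, with $Y_a(0)=0$. Suppose that for some $\nu\ge h$ and all integers $b\ge2$,*
$$\sum_a\mathbb E|Y_a(\delta)-Y_a(\delta')|^b\le b!\,\nu\,(C|\delta-\delta'|)^b .$$
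*Then for $\lambda\ge1$, with probability at least $1-e^{-3\lambda h}$,*
$$\sup_\delta\Big|\sum_a\big(Y_a(\delta)-\mathbb EY_a(\delta)\big)\Big|\le C\lambda r\sqrt{\nu h}.$$

*Proof.* By Bernstein's inequality, a centered increment exceeds $C|\delta-\delta'|(\sqrt{\nu s}+s)$ with probability at most $2e^{-s}$. Chain along $2^{-l}r$-nets of size at most $(3\cdot2^l)^h$, taking $s=C\lambda(l+1)h$ at level $l$. ∎

The next lemma passes from patches to images. It is a dual form of an inequality of Johnson and Schechtman (1989).

**Lemma A.2.** *If $\|p\|_2\le B$ and $\|p\|_\infty\le B\sqrt K$, then $|\operatorname{Cov}(p,g)|\le5B\,\mathbb E|[g]|$.*

*Proof.* Let $\xi=(p-\mathbb Ep)/(4B\sqrt K)$ and $\psi=\sqrt{1-\xi^2}+\mathrm i\xi$. Then $|\psi|=1$, and $a=\mathbb E\psi$ is real and at least $1-1/(16K)$. By independence,
$$\mathbb E\Big([g]\operatorname{Im}\prod_k\psi(x_k)\Big)=a^{K-1}\operatorname{Cov}(p,g)/(4B).$$
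Since $a^{K-1}\ge15/16$, the claim follows. ∎

### A.2 Proof of Lemma 4.1

**A polynomial test function.** Write $x=(x'+x'')/\sqrt2$ with $x',x''$ independent and standard Gaussian. Let $b_j=s_j(u_j-\theta_j/(4|\theta_j|))$, with $0/0=0$. For an odd $q\ge5$, set
$$S=c_q\sum_j\mathrm{He}_q(u_j\cdot x')\,(b_j\cdot x'').$$
The even Hermite coefficients of the absolute value are nonzero. We can therefore choose $c_q$ so that
$$\Phi(u):=\mathbb E\big(S\,|u\cdot x|\big)=\sum_j\Phi_j(u),\qquad\Phi_j(u)=\Big(\frac{u_j\cdot u}{|u|}\Big)^q\,b_j\cdot u .$$
For $1\le|u|\le2$, the value, gradient and Hessian of $\Phi_l$ have norm at most $Cq^2(|u_l\cdot u|/|u|)^{q-2}$. Summing over those $l$ whose cap does not contain $u/|u|$ gives at most $Cq^2\kappa^2(1+\rho^2)^{-(q-4)/2}$. Fix $q=q(\kappa)$ so that this is at most $1/8$.

We have $\nabla\Phi_j(u_j)=b_j$, and $s_jb_j\cdot(u_j+\delta)\ge1/2$ for $r\le\rho$. In particular, $s_j\Phi_j\ge0$ on cap $j$. The terms of (5) therefore satisfy
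$$s_j\mathbb E\big(S\operatorname{sign}(t_j)\,\theta_j\cdot x\big)=s_j\nabla\Phi(u_j)\cdot\theta_j\le u_j\cdot\theta_j-|\theta_j|/8,$$
$$s_j\mathbb E(SD_{j,\delta})=s_j\big(\Phi(u_j+\delta)-\Phi(u_j)-\nabla\Phi(u_j)\cdot\delta\big)\le-\tfrac12\big(1-(1+r^2)^{-q/2}\big)+\tfrac{r^2}{16}\le0,$$
$$w\,\Phi(u)\le|w|/8\quad\text{for far neurons.}$$
The linear term contributes nothing, because $S$ is even in $(x',x'')$. Adding these bounds and using (6) gives
$$\mathbb E(Sg^\circ)\le-Q/8 .$$

**Clipping.** Let $\partial_e$ denote differentiation in $x'$ along a unit vector $e$. Hermite orthogonality and the bound $\sum_l(u_l\cdot u)^2\le\kappa^2|u|^2$ give $\|S\|_2^2\le Cm$ and
$$\|\partial_eS\|_2^2\le C\sum_{j,l}|u_j\cdot e|\,|u_l\cdot e|\,|u_j\cdot u_l|^{q-1}\le C .$$
By hypercontractivity, also $\|\partial_eS\|_4\le C$.

Let $S^c$ be $S$ clipped to $[-B,B]$, and put $H=S^c-S$. Given $\varepsilon>0$, the choice $B=C_\varepsilon\sqrt m$ ensures
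$$\|\partial_eH\|_2\le\|\partial_eS\|_4\,\mathbb P(|S|>B)^{1/4}\le\varepsilon\quad\text{for all }e .$$
Since $H$ is odd in $x'$, we have $\mathbb E[H\mid x'']=0$.

Each nonlinear term $F$ of (5) depends only on $\Pi x$, for a projection $\Pi$ of rank at most two. Put $\bar H=\mathbb E[H\mid\Pi x',x'']$. The Gaussian Poincaré inequality in $\Pi x'$ gives $\|\bar H\|_2\le\sqrt2\,\varepsilon$. Hence $|\mathbb E(HF)|\le\sqrt2\,\varepsilon\|F\|_2$.

For $F=D_{j,\delta}$ we need a sharper bound. Integrate first over $t'=u_j\cdot x'$, whose density is $\varphi$. We have
$$\int D_{j,\delta}\,dt'=\sqrt2\,r^2z^2,\qquad\sup_{t'}|\bar H\varphi|\le\mathbb E_{t'}\big(|\partial_{u_j}\bar H|+|t'\bar H|\big).$$
The Cauchy–Schwarz inequality then gives $|\mathbb E(HD_{j,\delta})|\le C\varepsilon r^2$.

Since $H$ is also even in $(x',x'')$, it follows that $|\mathbb E(Hg^\circ)|\le C\varepsilon Q$. For small $\varepsilon$, the centered function $p=\mathbb E[S^c\mid x]$ thus satisfies $|p|\le B$ and $\mathbb E(pg^\circ)\le-Q/16$. Lemma A.2 and (7) finish the proof. ∎

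### A.3 Proof of Lemma 4.2

Let $\zeta(t)=\max\{|t|,r_1\}^{-1/2}$ and
$$p=\sum_ls_l\big(\zeta(t_l)-\mathbb E\zeta(t_l)\big).$$
For any Gaussian $t$ with variance at least $\kappa^{-2}$, we have $\|\zeta(t)\|_{3/2}\le C$. Since $\zeta$ is even, its Hermite expansion gives
$$\|p\|_2^2\le\mathbb E\zeta(t_1)^2\sum_{j,l}(u_j\cdot u_l)^2\le Cm\log(e/r_1)\le C'A^2 .$$

**Action on the terms of (5).** Let $F$ be $|u\cdot x|$, or $\operatorname{sign}(t_j)\,e\cdot x$ with $|e|=1$, or $D_{j,\delta}$. It depends only on $\Pi x$, where $\Pi$ has rank at most two. Put $\pi_l=|\Pi u_l|$, so that $\sum_l\pi_l^2\le2\kappa^2$.

Consider the mean of $\zeta$ under $\mathcal N(a,\sigma^2)$, for $\sigma^2\in[3/4,1]$. It is even in $a$, and its derivatives $\partial_a^2$ and $\partial_{\sigma^2}$ are bounded uniformly in $r_1$. So when $\pi_l\le1/2$,
$$\big|\mathbb E[\zeta(t_l)\mid\Pi x]-\mathbb E\zeta(t_l)\big|\le C\pi_l^2(1+|\Pi x|^2).$$
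In total, these indices contribute $O(1)$ to $\mathbb E(pF)$ for the first two kinds of $F$. By (2), they contribute $O(r^2)$ for the third.

At most $8\kappa^2$ indices remain. For the first two kinds of $F$, each contributes $O(1)$ by Hölder's inequality. For $F=D_{j,\delta}$ and $l\ne j$, we use (2) and Hölder's inequality conditionally on $t_j$, which gives $O(r^2)$.

For $l=j$, the quantity $\mathbb E(\zeta(t_j)D_{j,\delta})$ is nonnegative, and the centering contributes $O(r^2)$. If $r\ge r_1$, this quantity is at least $cr^{3/2}$, as the event $\{|t_j|\le r/2,\ -\operatorname{sign}(t_j)z\ge1\}$ shows. Hence
$$\mathbb E(pg^\circ)\ge cV_2-CQ. \tag{12}$$

**Clipping.** The summands of $\sqrt{r_1}\,p$ are centered and bounded by $1$. Their variances sum to at most
$$Cmr_1\log(e/r_1)\le\nu:=C\log(2m)/\sqrt K .$$
Using (9) in place of independence in the proof of Bennett's inequality gives
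$$\mathbb P(\sqrt{r_1}\,|p|>s)\le2(e\nu/s)^{s/\kappa^2}\qquad(s\ge\nu).$$
For $s\ge s_0:=C'\log(2m)$, this is at most $2(e\sqrt K)^{-s/\kappa^2}$. Let $p^c$ be $p$ clipped at the level $s_0/\sqrt{r_1}\le C'A\sqrt K$. Given $\varepsilon>0$, a large enough constant in $s_0$ ensures
$$\|p-p^c\|_2^2\le Cr_1^{-1}(e\sqrt K)^{-s_0/\kappa^2}\le\varepsilon^2 .$$
As $p-p^c$ is even, (3) gives $|\operatorname{Cov}(p-p^c,g^\circ)|\le C\varepsilon(Q+V_1+V_2)$. Lemma A.2 and (7) give $|\operatorname{Cov}(p^c,g^\circ)|\le C'AM$. Insert both bounds into (12), take $\varepsilon$ small, and apply Lemma 4.1. ∎

### A.4 Proof of Lemma 4.3

Let $e_1,\dots,e_m$ be the dual basis of $u_1,\dots,u_m$ in their span, normalized to unit length. Then $u_j\cdot e_j\ge1/\kappa$, and $\sum_j|u\cdot e_j|\le\kappa\sqrt m\,|u|$ for every $u$.

Let $x^j$ be $x$ with its component along $e_j$ resampled, and put $\Delta_j=|x-x^j|$. Resampling leaves $t_l$ unchanged for $l\ne j$. Let $X^{jk}$ be the image in which patch $k$ is resampled in this way. Given $X^{jk}$, the event $|u_j\cdot x_k|<r_1$ has probability at most $\kappa r_1$. A union bound over $(j,k)$ gives
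$$\mathbb E\big(|[\tilde g]|\mathbb 1_{\rm not\ clean}\big)\le\kappa c_1\mathbb E|[\tilde g]|+\sqrt K\sum_j\mathbb E\Big(|\tilde g(x)-\tilde g(x^j)|\,\mathbb 1\{|t_j|<r_1\}\Big). \tag{13}$$
We bound the $j$th expectation for each kind of term, using (11).

- For $u\cdot x$ and $|u\cdot x|$, it is at most $Cr_1|u\cdot e_j|$.
- For $\operatorname{sign}(t_l)\,\theta\cdot x$, it is at most $Cr_1|\theta\cdot e_j|$ if $j\ne l$, and at most $Cr_1|\theta|$ if $j=l$.
- For $D^{\rm out}_{l,\delta}$ with $j=l$, the value at $x$ is zero, so it is at most $\kappa r_1\mathbb ED_{l,\delta}\le Cr_1r^2$.
- For $D^{\rm out}_{l,\delta}$ with $j\ne l$, the difference is at most $2|\delta\cdot e_j|\,\Delta_j\,(1+|z|+|z^j|)^2\chi_r(t_l)$, where $z^j=\delta\cdot x^j/r$. So the expectation is at most $Cr_1r|\delta\cdot e_j|$.

The sum in (13) is therefore at most $C\sqrt m\,r_1(Q+|\ell|)$. Since $\sqrt{mK}\,r_1\le c_1/\sqrt m$, the claim follows from Lemma 4.1 and (7). ∎

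### A.5 Proof of Lemma 4.4

We use the dyadic radii $\bar r=2^lr_0\le1$, $l\ge0$. There are at most $e^{2h}$ pairs $(j,\bar r)$. For $\delta,\delta'\perp u_j$,
$$|D_{j,\delta}-D_{j,\delta'}|\le2|(\delta-\delta')\cdot x|\,\mathbb 1\{|t_j|\le|\delta\cdot x|+|\delta'\cdot x|\}. \tag{14}$$
If $|\delta|,|\delta'|\le\bar r$, the $b$th moment of the right side is at most $b!\,\bar r\,(C|\delta-\delta'|)^b$. After restriction to $|t_j|<r_1$, the factor $\bar r$ improves to $\min\{\bar r,r_1\}$.

**(a)** Let $\mathcal A$ consist of the constant $1$ and the functions $[F]-\mathbb E[F]$, where $F$ is one of
$$e\cdot x,\qquad|e\cdot x|,\qquad\operatorname{sign}(t_j)\,e\cdot x,\qquad r^{-3/2}D^{\rm out}_{j,\delta},$$
with $|e|\le1$ and $r_0\le r\le\rho$. By (5) and (7), $[\tilde g]$ lies in $C(M+Q+V_1+V_2)\operatorname{conv}(\pm\mathcal A)$.

Let $\epsilon_i$ be independent random signs. Symmetrization and contraction give
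$$\mathbb E\sup_{G\in\operatorname{conv}(\pm\mathcal A)}\big|(P_n-\mathbb E)(\omega|G|)\big|\le4\,\mathbb E\sup_{G\in\mathcal A}\Big|\frac1n\sum_i\epsilon_iG(X_i)\Big| .$$
Condition on the signs and apply Lemma A.1 to the $N$ patches. We take $\nu=N$ for the first three families. For $D^{\rm out}$ at radius $\bar r$, (14) allows $\nu=N\bar r$. A union bound over $(j,\bar r)$ and integration in $\lambda$ bound the right side by $C\sqrt{h/n}$. Markov's inequality gives (a) with probability $0.98$.

**(b)** Put $Y_i(\delta)=\mathbb 1_{\rm single}(X_i)\sum_kD^{\rm in}_{j,\delta}(x_{ik})$. At most one summand is nonzero. So Lemma A.1 applies at radius $\bar r$ with $\nu=N\min\{\bar r,r_1\}\ge C_0h$. With probability $1-e^{-h}$, the deviation of $\sum_iY_i$ is at most $C\bar r\nu/\sqrt{C_0}$ for all $(j,\bar r)$.

Now let $\bar r/2\le r\le\bar r$, and condition on one patch having $|t_j|\le\min\{\bar r,r_1\}/4$. With probability at least $0.15$ we have $-\operatorname{sign}(t_j)z\ge1$, and then $D^{\rm in}_{j,\delta}\ge\bar r/2$. The image fails to be single with probability at most $\kappa c_1\le0.05$. Thus $\sum_i\mathbb EY_i(\delta)\ge c\bar r\nu$, and (b) follows for large $C_0$.

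**(c)** We use $2(a-t)_+\le(a-t/2)_+^2/t$. For $\delta=re$ with $r<r_0$, it gives
$$D^{\rm out}_{j,\delta}\le\frac{r^2}{r_1}\,\psi_e(x),\qquad\psi_e(x)=\Big(|e\cdot x|-\frac{|t_j|}{2r_0}\Big)_+^2 .$$
The function $\psi_e$ is convex in $e$. The unit ball of $u_j^\perp$ lies in the convex hull of $5^h$ vectors of norm $2$ in that subspace, and for each of them $\mathbb E\exp(\psi_e/16)\le1+Cr_0$. By Chernoff's bound, with probability $1-e^{-h}$,
$$\sum_{i,k}\psi_e(x_{ik})\le C(Nr_0+h)\le C'h\quad\text{for all }j\text{ and all unit }e\perp u_j.$$
Multiplying by $r^2/(r_1n\sqrt K)$ proves the first claim.

If $n\ge C_1mh^{3/2}$, then $r_1/r_0\ge2\sqrt h$. A nonzero value of $D^{\rm out}_{j,\delta}$ requires $r_1\le|t_j|\le r_0|x^\perp|$, where $x^\perp=x-t_ju_j$. The expected number of such pairs of a filter and a patch is at most
$$mNr_0\,\mathbb E\big(|x^\perp|\,\mathbb 1\{|x^\perp|\ge2\sqrt h\}\big)\le C'h^3e^{-ch},$$
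which is below $0.01$ for $h\ge h_0$. ∎

### A.6 Proof of Corollary 2.2

Choose $\kappa\ge\sqrt m$ so large that $|u_j\pm u_l|\ge\sqrt2/\kappa$ and $1-(u_j\cdot u_l)^2\ge\kappa^{-2}$ for $j\ne l$. Pad the patches to dimension $\max\{h,m,h_0,\lceil\log\log K\rceil\}$. The bound (4) then becomes $O(\log K\log\log K)$.

Beyond these inequalities, linear independence was used only in A.4 and in the last sentence of Section 4. In A.4, resample the whole patch instead, and bound each term at $x$ and at $x^j$ separately. By (2) and (11), the sum in (13) is at most $Cmr_1(Q+|\ell|)$. Since $\sqrt m\le\kappa$, Lemma 4.3 still holds. Section 4 then gives $Q=0$ and $\ell=0$, which is the assertion. ∎

### A.7 Proof of Theorem 3.1

Suppose that $f^*$ solves (1). The optimal cost is a norm on the space of attainable label vectors. A supporting functional of this norm gives $v\in\mathbb R^n$ such that
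$$\eta(u)=\sum_{i,k}v_i(u\cdot x_{ik})_+$$
satisfies $|\eta(u)|\le|u|$ and $\eta(u_j)=s_j$. Almost surely $\eta$ is differentiable at $u_j$, so $\nabla\eta(u_j)=s_ju_j$. Evaluating $\eta$ at $u_j+\delta$ gives
$$s_j\sum_{i,k}v_iD_{j,\delta}(x_{ik})\le2\big(\sqrt{1+|\delta|^2}-1\big)\le|\delta|^2\qquad\text{for all }\delta\perp u_j. \tag{15}$$
We show that with probability at least $0.9$ no such $v$ exists.

#### Case 1

**Lemma A.3 (isolating a patch).** *There is $c_2>0$ such that the following holds with probability $0.99$. Whenever a patch $x_a$ has margin $\tau=|u_j\cdot x_a|\le c_2h^{3/2}/N$, there is $\delta\perp u_j$ with $|\delta|^2\le16\tau^2/h$ such that $D_{j,\delta}$ equals $2\tau$ at $x_a$ and vanishes at all other training patches.*

*Proof.* Fix $j$ and $a$. For each patch $b$, put $\tau_b=|u_j\cdot x_b|$ and $\bar x_b=-\operatorname{sign}(u_j\cdot x_b)\,x_b^\perp$. The $\bar x_b$ are standard Gaussian in $u_j^\perp$ and independent of the margins, and $D_{j,\delta}(x_b)=2(\delta\cdot\bar x_b-\tau_b)_+$.

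Condition on $x_a$, and assume $|\bar x_a|^2\ge h/2$. This assumption fails with probability at most $e^{-ch}$, independently of $\tau$. Put
$$e=\bar x_a/|\bar x_a|,\qquad\sigma=2\tau/|\bar x_a|\le3c_2h/N .$$
We seek $\delta=\sigma(e+e')$ with $e'\perp\{u_j,e\}$ and $|e'|\le1$. Any such $\delta$ has the required norm and the required value at $x_a$.

Vanishing at the other patches means $Ze'+\xi\le0$ coordinatewise. Here $\xi_b=\bar x_b\cdot e-\tau_b/\sigma$, and $Z$ is an independent standard Gaussian matrix with $h-2$ columns. By the minimax theorem, a solution exists if
$$\min_{\lambda\ge0,\ |\lambda|=1}\big(|Z^T\lambda|-\lambda\cdot\xi\big)\ge0 .$$
By (10), this fails with probability at most $2\,\mathbb P\big(|\gamma|\le|(\xi-\gamma')_+|\big)$, where $\gamma\in\mathbb R^{h-2}$.

Each coordinate satisfies $\mathbb E\exp\big((\xi_b-\gamma_b')_+^2/8\big)\le1+C\sigma$. For small $c_2$, Chernoff's bound therefore gives $|(\xi-\gamma')_+|^2<h/4<|\gamma|^2$, except with probability $Ce^{-ch}$.

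The margin condition has probability at most $c_2h^{3/2}/N$. So the expected number of pairs $(j,a)$ that violate the lemma is at most $Cmh^{3/2}e^{-ch}\le0.01$. ∎

Let $\tau_i^\pm$ be the smallest margin between a patch of image $i$ and a filter of sign $\pm$. We have $\mathbb P(|t_j|>\tau)\le e^{-c\tau}$. By (9) and balance,
$$\mathbb P(\tau_i^\pm>\tau)\le e^{-cmK\tau}.$$
Since $n\le c\,mh^{3/2}/\log h$, with probability $0.97$ all $\tau_i^\pm$ are at most $c_2h^{3/2}/N$ and $\sum_i(\tau_i^\pm)^2\le Cn/(mK)^2$.

Lemma A.3 and (15) then give $-8\tau_i^-/h\le v_i\le8\tau_i^+/h$. Hence
$$|v|\le\frac{C\sqrt n}{mKh}.$$

Let $a_j$ be $s_j$ divided by the number of filters with that sign. Then $\sum_ja_j=0$ and $|a|^2\le8/m$. The variables $Y_i=\sum_{j,k}a_j(u_j\cdot x_{ik})_+$ are centered, and by the Poincaré inequality they have variance at most $8\kappa^2K/m$. So $|Y|\le C\sqrt{nK/m}$ with probability $0.99$. It follows that
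$$2=\sum_ja_j\eta(u_j)=v\cdot Y\le\frac{Cn}{m^{3/2}h\sqrt K}.$$
This is impossible when the constant $c$ in the theorem is small.

#### Case 2

A *block* is a pair $b=(j,r)$, where $r$ is a power of two in $[K^{-1/2},K^{-1/4}]$. The number $B$ of blocks is of order $m\log K$. Because $K\ge h^C$ and $h\ge h_0$, each polynomial in $h$ and $\log K$ that occurs below is negligible compared with $K^{1/8}$.

For each $j$, choose a $1$-separated set of unit vectors $e\perp u_j$, of cardinality between $\exp(ch)$ and $3^h$. Define
$$\phi_{b,e}=s_jr^{-3/2}\big(D_{j,re}-\mathbb ED_{j,re}\big),\qquad Y_{b,e}=\big([\phi_{b,e}](X_i)\big)_{i\le n}.$$

**What the dual vector requires.** Subtract the mean (3) from the first inequality of (15), and use $\eta(u_j)=s_j$. This gives
$$\sqrt K\,r^{3/2}\;v\cdot Y_{b,e}\le2\big(\sqrt{1+r^2}-1\big)\,s_j\sum_{i,k}v_i\Big((u_j\cdot x_{ik})_+-\tfrac1{\sqrt{2\pi}}\Big).$$
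With probability $0.99$, the last sum has absolute value at most $C\sqrt{mnK}\,|v|$ for all $j$ and $v$. Hence the nonzero vector $v$ satisfies
$$\max_{b,e}\,v\cdot Y_{b,e}\le C\sqrt{mn}\,K^{-1/8}|v|\le|v|. \tag{16}$$
We show that (16) has no nonzero solution, first for Gaussian vectors with the same covariance.

**The Gaussian model.** Regard the $\phi_{b,e}$ as vectors in a finite-dimensional subspace of $L^2$. Replace $Y_{b,e}$ by $Z\phi_{b,e}$, where $Z$ is a standard Gaussian matrix with $n$ rows. Let $\Xi$ be the set of averages $B^{-1}\sum_b\phi_{b,e_b}$, with one direction $e_b$ for each block.

Within a block, distinct $\phi_{b,e}$ are $c$-separated in $L^2$. Indeed, their means before centering agree, and with probability at least $cr$ we have $D_{j,re}\ge r$ and $D_{j,re'}=0$. Sudakov's inequality in each block gives
$$\mathbb E\max_{\phi\in\Xi}\gamma\cdot\phi\ge c\sqrt h .$$

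By (2) and (11), for $|\delta|=r\le r'=|\delta'|$,
$$\mathbb E\,D_{j,\delta}D_{l,\delta'}\le\begin{cases}Cr^2r'&\text{if }j=l,\\ Cr^2r'^2&\text{if }j\ne l.\end{cases}$$
After normalization, these bounds become $C\sqrt{r/r'}$ and $CK^{-1/4}$. Summing over pairs of blocks shows that every element of $\Xi$ has norm at most $C/\sqrt B$.

By (10), $\min_{|v|=1}\max_{\phi\in\Xi}v^TZ\phi$ falls below any level with at most twice the probability that $\max_\Xi\gamma\cdot\phi-C|\gamma'|/\sqrt B$ is at most that level. Here $\gamma'\in\mathbb R^n$ and $n\le cBh$. So with probability $0.99$,
$$\min_{|v|=1}\max_{b,e}\,v^TZ\phi_{b,e}\ge c\sqrt h\ge9. \tag{17}$$

**Transfer to the data.** We use Lindeberg's method, as in Chatterjee (2005). Let $\mathcal V$ be a $1/K$-net of the unit sphere of $\mathbb R^n$, of size at most $(3K)^n$. Let $\beta$ be the logarithm of the number of triples $(v,b,e)$ with $v\in\mathcal V$. For an array $y_{v,b,e}$, the function
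$$\Psi(y)=-\frac1\beta\log\sum_{v\in\mathcal V}\Big(\sum_{b,e}\exp(\beta y_{v,b,e})\Big)^{-1}$$
is within $1$ of $\min_v\max_{b,e}y_{v,b,e}$. Compose it with a smooth step that is $0$ below $4$ and $1$ above $8$. The third derivative of the composition in a direction $\Delta$ is at most $C\beta^2|\Delta|_\infty^3$.

The array $v\cdot Y_{b,e}$ is a sum of $N$ independent centered contributions, one for each patch. Replace them one at a time by Gaussian arrays with the same covariance. By (2), $\mathbb E\max_eD_{j,re}^3\le Ch^2r^4$. The expectation of the smoothed step therefore changes in total by at most
$$C\beta^2\big(nBh^2K^{-1/4}+n\beta^{3/2}K^{-1/2}\big)\le0.01 .$$
By (17), $\min_{v\in\mathcal V}\max_{b,e}v\cdot Y_{b,e}\ge3$ with probability at least $0.98$.

Finally, (2) gives $\mathbb E\max_{b,e}|Y_{b,e}|\le CnBh\sqrt K$, so this maximum is at most $K$ with probability $0.99$. Passing from the net to the sphere then loses at most $1$. Every unit vector $v$ thus has $\max_{b,e}v\cdot Y_{b,e}\ge2$, which contradicts (16). ∎
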